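# On Efficient Agnostic Learning of Linear Combinations by Learning Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Lee, Bartlett and Williamson: under quadratic loss, a bounded class of basis functions can be learned agnostically in polynomial time exactly when its linear combinations with bounded total weight can. Earlier proofs rest on a convergence rate for greedy approximation, which we do not need. We observe that a learner for the basis functions already learns their linear combinations up to a constant additive error. We then show that the error bound of any learner is multiplied by $3/4$ if we run it twice, reflecting the first hypothesis through the labels, and average the results.

## 1 Introduction

In this paper, we revisit the problem of learning linear combinations of basis functions in the agnostic model [8]. Observations come from an arbitrary distribution with bounded labels, and the learner must predict almost as well as the best function in a given class. The main theorem of Lee, Bartlett and Williamson [10, Theorem 5] says that, for quadratic loss, taking linear combinations with a bounded sum of absolute weights does not affect whether this is possible in polynomial time. For example, a two layer network of any width, with such a bound on its output weights, is only polynomially harder to learn than one of its hidden units.

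The proof in [10] adds one basis function at a time. Its convergence comes from an approximation theorem in Hilbert space [11], which extends work of Jones [7] and Barron [1]; see also Koiran [9]. Short analyses of such greedy procedures are now available [2, 3, 6], and the method is understood as a relative of the Frank–Wolfe algorithm [5]. These analyses derive a recurrence for the error in terms of a step size, choose the step sizes, and solve the recurrence.

We instead improve the *learning algorithm*. Run it on the labels $y$ to get $h_1$, run it again on the labels $2y-h_1(x)$ to get $h_2$, and output $(h_1+h_2)/2$. The inequality $(u+v)^2\le 2u^2+2v^2$ shows that this turns an additive error bound $c$ into $3c/4$. The result is another learning algorithm, so the construction can be repeated.

The plan of improving a learner by a fixed amount and then recursing comes from Schapire's boosting theorem for classification [12]. Making a second fit to correct the residuals of the first goes back to Tukey's "twicing" [13]. The inequality for the loss of a midpoint is classical, and Eaton et al. [4] recently used the corresponding identity to bound disagreement between models. To our knowledge, the two-call recursion and the resulting proof are new.

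Section 2 fixes the model, and Section 3 contains the whole proof. Its only outside ingredient is Chebyshev's inequality. Section 4 treats proper learning and the cost model. In Section 5, we compare the proof with the greedy one. Section 6 discusses the price of the simplification, which is a polynomial of higher degree.

## 2 Definitions and Learning Model

### 2.1 Agnostic Learning

Let $X$ be the domain. All functions and algorithms are assumed measurable. For a distribution $P$ on $X\times[-T,T]$ and a bounded function $h$ on $X$, write
$$L_P(h)=\mathbf E_{(x,y)\sim P}\,(h(x)-y)^2 .$$
The *cost* of a learning algorithm is the largest of its sample size, its running time, and the time needed to evaluate its hypothesis. As in [10], arithmetic operations on real numbers take unit time. We use the learning model of [10], adding a name for learners of fixed accuracy.

**Definition 1** *Let $F$ be a class of functions from $X$ to $[-B,B]$. A* $c$-learner *for $F$ receives $T>0$, $\delta\in(0,1]$ and independent observations from an arbitrary distribution $P$ on $X\times[-T,T]$. It outputs a function $h\colon X\to[-B,B]$ which, with probability at least $1-\delta$, satisfies*
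$$L_P(h)\le \inf_{f\in F}L_P(f)+c .$$
*The class $F$ is* efficiently agnostically learnable *if a single algorithm, given any $\epsilon>0$, is an $\epsilon$-learner for $F$ with cost polynomial in $1/\epsilon$, $1/\delta$, $T$ and $B$. The learning is* proper *if the output always lies in $F$.*

If the classes are indexed by complexity parameters, such as the input dimension, then "polynomial" includes those parameters throughout. Our reductions pass them on unchanged.

### 2.2 Linear Combinations of Basis Functions

**Definition 2** *Let $\mathcal G$ be a nonempty class of functions from $X$ to $[-b,b]$. For $K>0$, let*
$$\mathcal N_K^{\mathcal G}=\Big\{\sum_{i=1}^k w_ig_i \;:\; k\ge1,\ g_i\in\mathcal G,\ \sum_{i=1}^k|w_i|\le K\Big\},$$
*regarded as a class of functions from $X$ to $[-Kb,Kb]$.*

Every admissible class of basis functions in the sense of [10] is such a $\mathcal G$. We have $\mathcal N_K^{\mathcal G}=K\mathcal N_1^{\mathcal G}$. Also, $\mathcal N_1^{\mathcal G}$ is the convex hull of $\mathcal G\cup-\mathcal G$, since unused weight can be split equally between some $g$ and $-g$.

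## 3 Equivalence by Learning Twice

In this section we prove the equivalence. We first learn the linear combinations crudely, with an error that does not depend on the label bound $T$.

**Lemma 3** *If $\mathcal G$ is efficiently agnostically learnable, then $\mathcal N_1^{\mathcal G}$ has a $(b^2+2)$-learner with cost polynomial in $1/\delta$, $T$ and $b$.*

**Proof.** Write $G=\mathcal G\cup-\mathcal G$ and $\mathcal N=\mathcal N_1^{\mathcal G}$. Run the learner for $\mathcal G$ with accuracy $1$ and failure probability $\delta/3$ to get $h_+$. Do the same with negated labels, and negate the output, to get $h_-$. If both runs succeed, the better of $h_+$ and $h_-$ has loss at most $\inf_G L_P+1$.

Output whichever of the two has the smaller average loss on $\lceil 3(T+b)^4/\delta\rceil$ new observations, and call it $h$. On one observation the two losses differ by at most $(T+b)^2$. By Chebyshev's inequality, the average difference is within $1$ of its expectation except with probability $\delta/3$. So $L_P(h)\le\inf_G L_P+2$ with probability at least $1-\delta$.

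Finally, let $\Lambda(f)=\mathbf E[y^2-2yf(x)]$. For $f\in\mathcal N$ we have $L_P(f)-\Lambda(f)=\mathbf E f(x)^2\in[0,b^2]$. Since $\Lambda$ is affine, it has the same infimum on $G$ as on its convex hull $\mathcal N$. Hence
$$\inf_G L_P\;\le\;\inf_G\Lambda+b^2\;=\;\inf_{\mathcal N}\Lambda+b^2\;\le\;\inf_{\mathcal N}L_P+b^2. \qquad\square$$

The next lemma takes the place of the approximation theorem. It applies to any bounded class.

**Lemma 4** *Let $A$ be a $c$-learner for a class $F$ of functions from $X$ to $[-B,B]$. Then the following algorithm is a $(3c/4)$-learner for $F$.*

1. *Run $A$ with parameters $T$ and $\delta/2$ to get $h_1$.*
2. *Run $A$ with parameters $2T+B$ and $\delta/2$ on new observations, replacing each $(x,y)$ by $(x,\,2y-h_1(x))$, to get $h_2$.*
3. *Output $h=(h_1+h_2)/2$.*

**Proof.** Given $h_1$, the relabelled observations are independent draws from a distribution $P'$ with labels bounded by $2T+B$. So both runs succeed with probability at least $1-\delta$. In that case, for every $f\in F$,
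$$4L_P(h)\;=\;L_{P'}(h_2)\;\le\;L_{P'}(f)+c\;\le\;2L_P(f)+2L_P(h_1)+c\;\le\;4L_P(f)+3c. \tag{1}$$
The equality holds because $2(h-y)=h_2-(2y-h_1)$. The middle inequality is $(u+v)^2\le2u^2+2v^2$ with $u=f-y$ and $v=h_1-y$. The other two inequalities are the guarantees of the two runs. Clearly $|h|\le B$. $\square$

**Theorem 5** ([10, Theorem 5]) *Let $\mathcal G$ be as in Definition 2 and let $K>0$. Under quadratic loss, efficient agnostic learnability of $\mathcal G$ is equivalent to that of $\mathcal N_K^{\mathcal G}$.*

**Proof.** For $\lambda>0$, a learner for $F$ gives one for $\lambda F$: divide the labels by $\lambda$, ask for accuracy $\epsilon/\lambda^2$, and multiply the output by $\lambda$. So we may take $K=1$. Then $\mathcal G\subseteq\mathcal N_1^{\mathcal G}$, and a learner for $\mathcal N_1^{\mathcal G}$ is a learner for $\mathcal G$.

Conversely, suppose $\mathcal G$ is efficiently agnostically learnable. We may assume $\epsilon\le1$. Let $c=b^2+2$ and let $A_0$ be the $c$-learner of Lemma 3. Applying Lemma 4 to it $n=\lceil\log_{4/3}(c/\epsilon)\rceil$ times in succession gives an $\epsilon$-learner for $\mathcal N_1^{\mathcal G}$.

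Each level of the recursion doubles the number of calls, halves $\delta$, and at most doubles $T+b$. Since $\log_{4/3}2<2.41$, there are
$$k=2^n\le 2(c/\epsilon)^{2.41}$$
calls to $A_0$, each with failure probability $\delta/k$ and label bound at most $k(T+b)$. Each call therefore has polynomial cost. Every hypothesis formed is an average of at most $k$ outputs of $A_0$, and every observation is relabelled at most $n$ times. So the total cost is polynomial. $\square$

## 4 Proper Learning and the Cost Model

The construction preserves properness, which gives the learnability assertion of [10, Theorem 11].

**Corollary 6** *If $\mathcal G$ is properly efficiently agnostically learnable, then so is $\mathcal N_K^{\mathcal G}$.*

**Proof.** Every output of $A_0$ now lies in $\mathcal G\cup-\mathcal G$. After rescaling, the final hypothesis is a combination of $k$ members of $\mathcal G$ with weights $\pm K/k$. $\square$

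The learner for $\mathcal N_K^{\mathcal G}$ remains polynomial if $K$ is part of the input. Rescaling introduces a polynomial dependence on $K$ and $1/K$, and the latter can be removed. Indeed, if $2KbT\le\epsilon$ then the zero function is within $\epsilon$ of optimal, and otherwise $1/K<2bT/\epsilon$.

Theorem 5 also holds when arithmetic is charged by the bit and $K$ is rational. In Lemma 3, round the values of $h_\pm$ towards zero to multiples of $2^{-p}$, where $p\ge0$ is the least integer with $2^p\ge2(T+b)$. This changes each loss by at most $1$, so we obtain a $(b^2+3)$-learner. Every label in the recursion is then $2^jy$, for some $j\le n$, plus a dyadic number with $O(n+\log(2+T+b))$ bits. Thus all bit lengths stay polynomial.

## 5 Relationship with Greedy Approximation

The shortest earlier route to Theorem 5 that we know replaces the approximation theorem quoted in [10] by the Frank–Wolfe analysis. See [6], the related argument in [2, Theorem 2.4], and the online version in [3, Theorem 2]. On that route one

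1. sets $f_i=(1-\alpha_i)f_{i-1}+\alpha_ih_i$ and expresses the choice of $h_i$ as a learning problem for $\mathcal G\cup-\mathcal G$, with labels or accuracy matched to $\alpha_i$;
2. expands the loss of $f_i$, passes to the convex hull, and uses convexity to bound the excess loss $e_i$ by
$$e_i\le(1-\alpha_i)e_{i-1}+\alpha_i^2C, \tag{2}$$
where $C$ is a constant;
3. chooses step sizes that balance the two terms, either decreasing like $1/i$ or fixed at order $\epsilon/C$, and solves (2).

Two elementary ingredients are common to that proof and ours, and they make up Lemma 3. One is the test between the two signs, which we take from [10]. The other is the passage to the convex hull, which in our proof is just the one-term case of the bound of Maurey, Jones and Barron (see [1]). Some direct use of the data, such as the test, is unavoidable. If $\mathcal G$ contains only the constant $1$, its learner can ignore the observations, while a learner for $\mathcal N_1^{\mathcal G}$ must estimate a mean.

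The rest of the greedy analysis is replaced by line (1). The greedy proof needs small steps because $C$ in (2) never improves: with $\alpha_i=1/2$, the bound stalls at $C/2$. Lemma 4 also takes a step of size $1/2$, but obtains the new function from the learner built so far. Both $e_{i-1}$ and $C$ are then replaced by the current error bound $c$, and the right side of (2) becomes $c/2+c/4$. This leaves no step size to tune, no additive error term to accumulate, and no convergence rate to prove.

## 6 Discussion and Open Problems

Our proof gives Theorem 5 in full, for arbitrary distributions and for improper learners of the basis functions. It does not give the best polynomial. It makes $O(\epsilon^{-2.41})$ calls to the learner for $\mathcal G$, with labels of the same order, whereas the sharpest greedy analyses need $O(1/\epsilon)$ calls. Nor do we recover the explicit sample bounds in terms of the fat-shattering function, which are separate results of [10].

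It would be interesting to know whether an equally simple rule with two calls can bring the factor $3/4$ down to $1/2$. Recursing on such a rule would match the number of calls made by the greedy method.

## References

[1] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. on Information Theory*, 39:930–945, 1993.

[2] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *The Annals of Statistics*, 36(1):64–94, 2008.

[3] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. In *Advances in Neural Information Processing Systems 28*, 2015. arXiv:1506.04820.

[4] E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. Sengupta, and J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

[5] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

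[6] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proc. 30th Int. Conf. on Machine Learning*, pages 427–435, 2013.

[7] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *The Annals of Statistics*, 20:608–613, 1992.

[8] M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17:115–141, 1994.

[9] P. Koiran. Efficient learning of continuous neural networks. In *Proc. 7th Annu. Conf. on Comput. Learning Theory*, pages 348–355, 1994.

[10] W. S. Lee, P. L. Bartlett, and R. C. Williamson. On efficient agnostic learning of linear combinations of basis functions. In *Proc. 8th Annu. Conf. on Comput. Learning Theory*, pages 369–376, 1995.

[11] W. S. Lee, P. L. Bartlett, and R. C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. on Information Theory*, 42:2118–2132, 1996.

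[12] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

[13] J. W. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.
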